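# Spectral Condition Numbers of Backward Stable Least Squares Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares residual can be as ill-conditioned as the matrix of coefficients. This paper determines whether that sensitivity can be avoided by choosing, for each matrix, the residual of some other matrix within relative distance $\delta$, where $0<\delta<1/2$. The matrices are real and $m\times n$ with $m>n\ge2$, the right side $b$ is fixed, and changes to the residual are measured against $b$. If $m=n+2$, or if $(m,n)$ is $(8,2)$ or $(9,3)$, then an explicit choice has condition number at most $9/\delta$ at every nonzero matrix. For all other shapes, no choice is continuous on the nonzero matrices. Moreover, over the matrices of condition at most $K$, every choice has a worst condition number of at least $\frac12\sqrt{1-4\delta^2}\,K$, while the exact residual has at most $K$. The factor $\frac12$ can be deleted when the largest power of 2 dividing $m-n-2$ is at most $n$, in particular when $m-n$ is odd.

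## 1. Introduction

### 1.1. Purpose

Grcar (2010) estimated the spectral condition number of the least squares residual to within a factor $\sqrt2$. For the exact residual, then, only a constant remains to be gained. A numerical method has more freedom, because it is regarded as correct if it returns the residual of any nearby problem. Regularization uses freedom of this kind to reduce sensitivity.

This paper determines how far Grcar's estimate can be improved in that way. For most shapes of matrix the worst case improves by a constant factor at best, and for many shapes it hardly improves at all. The exceptions are the shapes for which $\mathbb R^{m-1}$ has a cross product of $n$ vectors. For them the dependence on the matrix condition number can be removed entirely.

Section 2 defines backward stable rules and their condition numbers. Section 3 states the results and gives an elementary example. Section 4 contains the proofs. Section 5 makes comparisons with known bounds and methods, and section 6 treats floating point programs and the remaining questions.

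### 1.2. Prior work

For the problem
$$x=\arg\min_u\|b-Au\|_2,\qquad r=b-Ax, \tag{1.1}$$
Björck (1967), Wedin (1973), and Stewart (1977) bounded the sensitivity of $r$ from above. Grcar (2010) gave limits on both sides, and he observed that $r$ has no finite condition number when $A$ is rank deficient. All these results concern the exact residual.

The closest work on unavoidable instability appears to be that of Ellis (2013). He shows by topological arguments that broad classes of statistical procedures, including plane fitting and regression, must have singularities. Dym, Lawrence, and Siegel (2024) obtain conclusions of the same type for canonical forms under group actions. Neither work is about residuals under a backward error constraint. The classification of shapes and the bounds given here appear to be new.

Several ideas in the proofs are borrowed from topology.

- Olivier (1966) showed that a map of a sphere to itself with even nonzero degree has Lipschitz constant at least 2; see also Lawson (1968). Section 4.4 extends that kind of argument to families of maps, whose degree may be zero, in the manner of the parametrized Borsuk–Ulam theorems of Nakaoka (1984) and Dold (1988).
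- Section 4.3 is modeled on the calculation of Steenrod and Whitehead (1951) for vector fields on spheres.
- Section 4.5 adapts the link, found by Milnor and Spanier (1960), between tangent sphere bundles and the theorem of Adams (1960).
- Cross products were classified by Eckmann (1943), Whitehead (1963), and Brown and Gray (1967). Only their existence is used here.

## 2. Condition numbers

### 2.1. Backward stable rules

All norms are 2-norms. Fix $m>n\ge2$ and a nonzero $b\in\mathbb R^m$. Every real $m\times n$ matrix $A$, of whatever rank, has a residual $r(A)=(I-P_A)b$, where $P_A$ is the orthogonal projection onto the column space $\operatorname{col}(A)$. Because $I-2P_A$ is orthogonal,
$$\|2r(A)-b\|=\|b\|. \tag{2.1}$$
Thus all residuals lie on the sphere that has $0$ and $b$ as poles.

A *rule* is any function $s$ from the nonzero $m\times n$ matrices to $\mathbb R^m$. It is *$(\delta,\eta)$-stable* if for each $A$ there is an $E$ with
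$$\|E\|\le\delta\|A\|,\qquad \|s(A)-r(A+E)\|\le\eta\|b\|. \tag{2.2}$$
The case $\eta=0$ is backward stability. Positive $\eta$ allows an additional forward error. It also covers a backward error of relative size $\eta$ in $b$, since projections do not increase length.

### 2.2. The condition number of a rule

A rule need not have a Jacobian matrix, so its condition number is defined in the manner of Rice (1966),
$$\chi_s(A)=\frac{\|A\|}{\|b\|}\,\limsup_{\Delta A\to0}\frac{\|s(A+\Delta A)-s(A)\|}{\|\Delta A\|}. \tag{2.3}$$
The value is infinite at a discontinuity.

Let $A$ have full column rank, smallest singular value $\sigma_{\min}$, and matrix condition number $\kappa(A)=\|A\|/\sigma_{\min}$. With the scaling (2.3), the theorem of Grcar (2010) is
$$\frac{\Gamma(A)}{\sqrt2}\le\chi_r(A)\le\Gamma(A),\qquad \Gamma(A)=\frac{\|A\|}{\|b\|}\sqrt{\left(\frac{\|r\|}{\sigma_{\min}}\right)^2+\|x\|^2}. \tag{2.4}$$
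From $\|x\|\le\|Ax\|/\sigma_{\min}$ it follows that $\Gamma(A)\le\kappa(A)$.

One standard finite bound is also needed. If $\|E\|<\sigma_{\min}$, then $P_A$ and $P_{A+E}$ have equal rank, so
$$\|P_{A+E}-P_A\|=\|(I-P_{A+E})P_A\|=\|(I-P_{A+E})EA^\dagger\|\le\frac{\|E\|}{\sigma_{\min}}. \tag{2.5}$$

## 3. Conditioning of backward stable residuals

### 3.1. Reason for expecting an improvement

A backward stable rule has many choices when $A$ is ill-conditioned. Suppose $\sigma_{\min}<\delta\|A\|$, and let $s$ be any vector with
$$A^ts=0,\qquad s^t(b-s)=0. \tag{3.1}$$
Let $z$ be a unit right singular vector for $\sigma_{\min}$, and put
$$E=\big(\epsilon(b-s)-Az\big)z^t. \tag{3.2}$$
For small $\epsilon>0$ this matrix has $\|E\|<\delta\|A\|$. Also $(A+E)z=\epsilon(b-s)$ and $(A+E)^ts=0$, so $s=r(A+E)$. This is a variant of the perturbation that Grcar (2010, sec. 3.1) uses to exclude rank deficient problems. If desired, $A+E$ can be given full rank by an arbitrarily small further change that enlarges its column space within $s^\perp$.

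In particular, $s=0$ is an acceptable answer whenever $\kappa(A)>1/\delta$. One might therefore expect to pass gradually from $r$ to $0$ as $A$ approaches rank deficiency, keeping the condition number of order $1/\delta$. Usually this is impossible.

### 3.2. The condition numbers

Call the shape $(m,n)$ *exceptional* if
$$m=n+2,\qquad\text{or}\qquad (m,n)=(8,2),\qquad\text{or}\qquad(m,n)=(9,3),$$
and *ordinary* otherwise. For an ordinary shape, let $q$ be the largest power of 2 that divides $m-n-2$. Thus $q=1$ when $m-n$ is odd.

The best conditioning available to backward stable rules is
$$\Lambda(K,\delta)=\inf_{s\ (\delta,0)\text{-stable}}\ \ \sup_{\kappa(A)\le K}\chi_s(A).$$
Section 4 establishes the following limits for $K\ge1$ and $0<\delta\le1/4$.

| shape | lower limit for $\Lambda$ | upper limit for $\Lambda$ |
|---|---|---|
| ordinary, $q\le n$ | $\sqrt{1-4\delta^2}\;K$ | $K$ |
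| ordinary, $q>n$ | $\frac12\sqrt{1-4\delta^2}\;K$ | $K$ |
| exceptional | $\frac1\pi\min\{K,\,1/(4\delta)\}$ | $\min\{K,\,9/\delta\}$ |

No relation between $K$ and $\delta$ is assumed. In the first row, a backward error of one percent improves the worst condition number by about $0.02$ percent at most, even if $K=10^{16}$.

### 3.3. Conditioning example

For $0<\sigma\le1$ let
$$A=\begin{bmatrix}1&0\\0&\sigma\cos\phi\\0&\sigma\sin\phi\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad\text{so that}\quad 2r-b=-\begin{bmatrix}0\\ \cos2\phi\\ \sin2\phi\end{bmatrix}.$$
As $\phi$ runs from $0$ to $2\pi$, the matrix travels a distance $2\pi\sigma$, while $2r-b$ goes twice around a unit circle.

Let $s$ be $(\delta,0)$-stable with $\delta<1/2$, and continuous on these matrices. The first entry of $s$ has magnitude at most $\delta$. By (2.1), the last two entries of $2s-b$ stay at least $\sqrt{1-4\delta^2}$ from the origin. They wind twice around it when $\sigma=1$, by (2.5), and hence for every $\sigma$. So $s$ travels at least $2\pi\sqrt{1-4\delta^2}$, and somewhere on the loop $\chi_s\ge\sqrt{1-4\delta^2}/\sigma$.

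Now append a zero row to $A$ and $b$. The shape $(4,2)$ is exceptional. The vectors
$$s=\cos^2\psi\;r+\cos\psi\sin\psi\,\sin\phi\;e_4,\qquad 0\le\psi\le\pi/2,$$
all satisfy (3.1), and they shrink the loop of residuals to the point $0$. After a second zero row is appended, this loop can still be shrunk. The shape $(5,2)$ is nevertheless ordinary, because the shrinking cannot be done consistently for all matrices.

## 4. Derivation of the condition number estimates

### 4.1. Notation and test matrices

Assume without loss of generality that $\|b\|=1$, and write $k=m-n$.

A *base* will mean a compact manifold of $m\times n$ matrices $A_0$ that have singular values $1,\dots,1,0$ and satisfy $A_0^tb=0$. To each $A_0$ belong three Euclidean spaces,
$$L=\ker A_0,\qquad C=\ker A_0^t,\qquad V=\{az^t: a\in C,\ z\in L\}=\operatorname{Hom}(L,C).$$
Their dimensions are $1$, $k+1$, and $k+1$, and $b\in C$. As $A_0$ varies they form vector bundles over the base. The bundle of unit spheres of a vector bundle is written $S(\cdot)$, and the bundle of projective spaces is written $\mathbb P(\cdot)$.

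The *test matrices* are
$$A=A_0+\sigma D,\qquad D=az^t\in S(V),\qquad 0<\sigma\le1, \tag{4.1}$$
where $a$ and $z$ are unit vectors. They have singular values $1,\dots,1,\sigma$, solution $x=(a^tb)z/\sigma$, and residual $r=b-(a^tb)a$. Hence
$$\|A\|=1,\qquad \Gamma(A)=\kappa(A)=1/\sigma. \tag{4.2}$$
The vector $2r-b$ does not depend on $\sigma$. It is
$$\rho(D)=b-2DD^tb=b-2(a^tb)a. \tag{4.3}$$

A *fiber map* is a continuous map $S(V)\to S(C)$ that preserves the point of the base. Homotopies between fiber maps are understood to pass through fiber maps.

### 4.2. Reduction to maps of spheres

Suppose $\delta+\eta<1/2$, and put
$$\gamma=\sqrt{1-4\delta^2}-2\eta\ \ge\ 1-2\delta-2\eta\ >\ 0.$$
Let $s$ be $(\delta,\eta)$-stable and continuous on the set where $\kappa\le K$. Let $\Pi$ be the orthogonal projection onto $C$. For $1/K\le\sigma\le1$ define
$$F_\sigma(D)=\Pi\,\big(2s(A_0+\sigma D)-b\big).$$

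**Lemma 4.1.** *Over any base, $\|F_\sigma\|\ge\gamma$, and the fiber map $f_\sigma=F_\sigma/\|F_\sigma\|$ is homotopic to $\rho$.*

*Proof.* Let $A$ be the test matrix, and let $\tilde r=r(A+E)$ be as in (2.2). From $(A+E)^t\tilde r=0$ follows $\|A^t\tilde r\|\le\delta$. The two terms of $A^t\tilde r=A_0^t\tilde r+\sigma z\,a^t\tilde r$ are orthogonal, so
$$\|(I-\Pi)\tilde r\|=\|A_0^t\tilde r\|\le\delta.$$
The unit vector $2\tilde r-b$ therefore has a component of length at most $2\delta$ orthogonal to $C$, and one of length at least $\sqrt{1-4\delta^2}$ in $C$. Replacing $\tilde r$ by $s(A)$ loses at most $2\eta$. This proves the bound.

Varying $\sigma$ now gives a homotopy from $f_\sigma$ to $f_1$. By (2.5), $\|F_1-\rho\|\le2(\delta+\eta)<1$. The segment from $F_1$ to $\rho$ thus avoids zero, and normalizing it completes the homotopy. ∎

The next three sections show that, for ordinary shapes and a suitable base, any fiber map homotopic to $\rho$ takes two opposite values on a single fiber.

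### 4.3. An obstruction in cohomology

Cohomology has coefficients modulo 2. The following standard facts are used (Milnor and Stasheff, 1974, secs. 8 and 11; Husemoller, 1994, ch. 17). Here $\xi$ is a vector bundle of rank $d$ over a manifold $N$, and $w(\xi)=\sum_i w_i(\xi)$ is its Stiefel–Whitney class.

1. $H^*(\mathbb P(\xi))$ is a free $H^*(N)$-module on $1,y,\dots,y^{d-1}$, where $y$ is $w_1$ of the tautological line bundle. The relation $\sum_i w_i(\xi)y^{d-i}=0$ holds.
2. The total Steenrod square $\mathrm{Sq}$ is a natural ring homomorphism, and $\mathrm{Sq}\,y=y+y^2$ for classes of degree 1. The Thom class $U$ of $\xi$ satisfies $\mathrm{Sq}\,U=w(\xi)U$.
3. For a line bundle $J$, $w_d(J\otimes\xi)=\sum_i w_i(\xi)\,w_1(J)^{d-i}$.
4. A closed submanifold of codimension $d$ in a closed manifold has a dual class of degree $d$. This class vanishes on the complement, and on the submanifold it restricts to $w_d$ of the normal bundle.

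**Lemma 4.2.** *Let $k\ge1$, $k\ne2$, and let $q$ be the largest power of 2 dividing $k-2$. Let $L$ be a Euclidean line bundle over a manifold $N$, with $\lambda=w_1(L)$. Put $C=L\oplus\mathbb R^k$ and $V=\operatorname{Hom}(L,C)$, and let $b\in\mathbb R^k$ be a unit vector. If $\rho:S(V)\to S(C)$ is homotopic to a map that is constant on each fiber, then $\lambda^{q-1}=0$ in $H^*(N)$.*

*Proof.* The homotopy extends $\rho$ over the bundle of unit balls in $V$. For a unit vector $z\in L$ and $\|a\|\le1$, the assignment
$$az^t\mapsto\big[\,a:\sqrt{1-\|a\|^2}\;z\,\big]$$
presents $\mathbb P(C\oplus L)$ as this ball bundle with the boundary points $D$ and $-D$ identified. Since $\rho(-D)=\rho(D)$, the extension descends to a map
$$g:\mathbb P(C\oplus L)\to S(C)$$
over $N$. On $\mathbb P(C)$ it is $[a]\mapsto b-2(a^tb)a$, where $\|a\|=1$. By fact 1, the cohomology of $\mathbb P(C\oplus L)$ is free on $1,y,\dots,y^{k+1}$, with
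$$y^k(y+\lambda)^2=0. \tag{4.4}$$

Let $C'=L\oplus\mathbb R^{k-1}$ be the orthogonal complement of $b$ in $C$. Collapsing the section $b$ turns $S(C)$ into the Thom space of $C'$. So there is a class $U\in H^k(S(C))$ that vanishes on the section $b$, is nonzero on each fiber, and satisfies $\mathrm{Sq}\,U=(1+\lambda)U$.

The first step is to evaluate $\omega=g^*U$. On a fiber $\mathbb{RP}^k$ of $\mathbb P(C)$, the map $g$ sends the hyperplane $a\perp b$ to the point $b$, and it sends the rest homeomorphically onto $S^k\setminus\{b\}$. It therefore has degree 1 modulo 2, so the coefficient of $y^k$ in $\omega$ is 1.

Further, $g$ sends $\mathbb P(C')$ into the section $b$, so $\omega$ vanishes on $\mathbb P(C')$. By fact 1, so does $y^{k-1}(y+\lambda)$. The difference of these two classes involves only $1,y,\dots,y^{k-1}$, which remain independent on $\mathbb P(C')$. Hence
$$\omega=y^{k-1}(y+\lambda).$$

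The second step is to compute $\mathrm{Sq}\,\omega$ in two ways. Naturality gives $(1+\lambda)\omega$, while the formula for $\omega$ gives $(1+y)^{k-1}(1+y+\lambda)\omega$. Define a polynomial $p$ over $\mathbb F_2$ by
$$y\,p(y,\lambda)=(1+y)^{k-1}(1+y+\lambda)+(1+\lambda).$$
This is possible because the right side vanishes at $y=0$. Then $\omega y\,p(y,\lambda)=0$. Equation (4.4) says that $\omega y\cdot y=\omega y\cdot\lambda$, so
$$0=\omega y\,p(\lambda,\lambda)=p(\lambda,\lambda)\,(y^{k+1}+\lambda y^k).$$
Thus $p(\lambda,\lambda)=0$ in $H^*(N)$, and each of its homogeneous parts vanishes.

As polynomials,
$$\lambda\,p(\lambda,\lambda)=(1+\lambda)^{k-1}+(1+\lambda).$$
For $k=1$ the right side is $\lambda$. For $k\ge3$ it is $(1+\lambda)\big[(1+\lambda^q)^{(k-2)/q}+1\big]$, and the exponent $(k-2)/q$ is odd. In both cases the lowest term of $p(\lambda,\lambda)$ is $\lambda^{q-1}$. ∎

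### 4.4. Opposite values when $q\le n$

Choose coordinates $\mathbb R^m=\mathbb R^n\oplus\mathbb R^k$ with $b\in\mathbb R^k$, and take the base
$$A_0=\begin{bmatrix}I-zz^t\\0\end{bmatrix},\qquad \|z\|=1. \tag{4.5}$$
This base is $\mathbb{RP}^{n-1}$. The bundle $L$ is its tautological line bundle, and $C=L\oplus\mathbb R^k$. If $q\le n$, then $\lambda^{q-1}\ne0$ on the base.

**Lemma 4.3.** *Suppose $k\neq2$ and $q\le n$. Let $f$ be a fiber map over the base (4.5) that is homotopic to $\rho$. Then some fiber contains points $D$ and $D'$, at an angle of at most $\pi/2$, with $f(D)=-f(D')$.*

*Proof.* Suppose there are no such points. In the closed manifold $M=\mathbb P(V)$ consider the closed set
$$Z=\{[D]:f(D)=f(-D)\}.$$
The proof finds one cohomology class that vanishes near $Z$ and another that vanishes off $Z$, and then shows that their product is not zero.

*A class that vanishes near $Z$.* Let $N\subset M$ consist of those $[D]$ for which $f(D)+f(-D)$ is nonzero, say with unit direction $c([D])$, and for which $f$ omits the value $-c([D])$ on the fiber containing $D$. The fibers are compact, so $N$ is open. Every point of the fiber is within an angle $\pi/2$ of $D$ or of $-D$, so the supposition gives $Z\subset N$.

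Pull back the bundles and the maps to $N$. There the normalized segment from $f$ to $c$ is a homotopy to a map that is constant on fibers. Since $\rho$ is homotopic to $f$, Lemma 4.2 shows that $\lambda^{q-1}$ vanishes on $N$.

*A class that vanishes off $Z$.* Let $W$ be the closed manifold of triples $(D,u,u')$, with $D\in S(V)$ and $u,u'\in S(C)$ over one point of the base, modulo the free involution $(D,u,u')\mapsto(-D,u',u)$. The equation $u=u'$ defines a submanifold of codimension $k$. Its normal bundle is $J\otimes T$, where $J$ is the tautological line bundle of $M$, and $T$ is the tangent space at $u$ to the fiber of $S(C)$. Let $\Theta\in H^k(W)$ be the dual class. Define
$$j_f:M\to W,\qquad j_f([D])=[D,f(D),f(-D)],\qquad \zeta=j_f^*\Theta.$$
By fact 4, $\zeta$ vanishes on $M\setminus Z$.

The maps $j_f$ and $j_\rho$ are homotopic. Because $\rho$ is even, $j_\rho$ takes its values in the submanifold. Hence $\zeta=w_k(J\otimes j_\rho^*T)$. On one fiber $\mathbb{RP}^k$ of $M$, the bundle $j_\rho^*T$ is pulled back from the tangent bundle of $S^k$, whose total Stiefel–Whitney class is 1. By fact 3, $\zeta$ restricts there to $w_1(J)^k$. So in the basis of fact 1, the coefficient of $w_1(J)^k$ in $\zeta$ is 1.

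*The product.* The corresponding coefficient in $\lambda^{q-1}\zeta$ is $\lambda^{q-1}\neq0$, so the product is not zero. But its two factors vanish on the open sets $N$ and $M\setminus Z$, which cover $M$. The product therefore comes from $H^*(M,M)=0$. This is a contradiction. ∎

### 4.5. Opposite values for the other ordinary shapes

For $k=6$ the number $q$ is 4, so Lemma 4.3 covers every ordinary shape with $k=6$. It remains to treat $k\ne2,6$.

Decompose $\mathbb R^m$ orthogonally as $\operatorname{span}(e_1,\dots,e_{n-2})\oplus\mathbb R^{k+1}\oplus\mathbb Rb$, and take the base
$$A_0=[\,e_1,\dots,e_{n-2},\,u,\,0\,],\qquad u\in S^k\subset\mathbb R^{k+1}. \tag{4.6}$$
Here $L$ is spanned by the last coordinate vector $z$ of $\mathbb R^n$, and $C$ is the orthogonal complement of $u$ in $\mathbb R^{k+1}\oplus\mathbb Rb$.

**Lemma 4.4.** *Suppose $k\ne2,6$. Let $f$ be a fiber map over the base (4.6) that is homotopic to $\rho$. Then some fiber contains points $D$ and $D'$ with $f(D)=-f(D')$.*

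*Proof.* The reflection $H_u=I-(u-b)(u-b)^t$ exchanges $u$ and $b$, so it exchanges $\mathbb R^{k+1}$ and $C$. Define $g:S^k\times S^k\to S^k$ by
$$g(u,v)=H_u\,f(H_uv\,z^t),$$
where $f$ is evaluated in the fiber over $u$. The same formula with $\rho$ in place of $f$ gives $(I-2vv^t)u$, so $g$ is homotopic to that map.

Suppose the lemma fails, and fix $v_0\in S^k$. Then $g(u,v)\ne-g(u,v_0)$ for all $u$ and $v$, so $g$ is homotopic to a map that does not depend on $v$. Consequently there is a continuous $\Phi(u,v)\in S^k$, defined for $u\in S^k$ and $\|v\|\le1$, with
$$\Phi(u,v)=(I-2vv^t)u\qquad\text{when }\|v\|=1.$$

Write the points of the unit sphere $S^{k+1}\subset\mathbb R^{k+1}\oplus\mathbb Rb$ as $\alpha u+\beta b$ with $\alpha\ge0$. Put $\hat v=v+\sqrt{1-\|v\|^2}\,b$, and define the continuous map
$$\mu(v,\alpha u+\beta b)=(I-2\hat v\hat v^t)\big(\alpha\,\Phi(u,v)+\beta b\big)\in S^{k+1}.$$
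When $\|v\|=1$ the two reflections cancel, so $\mu(v,\cdot)$ is the identity. Also, $v\mapsto\mu(v,b)=b-2(\hat v^tb)\hat v$ sends the boundary of the ball to $b$, and it sends the interior homeomorphically onto $S^{k+1}\setminus\{b\}$. Therefore
$$\mu(v,b)*p=\mu(v,p)$$
defines a continuous multiplication on $S^{k+1}$ with two-sided unit $b$.

By the theorem of Adams (1960), the only spheres of positive dimension with such a multiplication are $S^1$, $S^3$, and $S^7$. Since $k\ge1$, this forces $k=2$ or $6$, a contradiction. ∎

### 4.6. Lower bounds for the condition number

The following observation converts a finite change into a condition number. Suppose a function $G$ from $[0,\ell]$ to a metric space has $\operatorname{dist}(G(0),G(\ell))\ge\beta\ell$. Then at some point $\tau_0$,
$$\limsup_{\tau\to\tau_0}\frac{\operatorname{dist}(G(\tau),G(\tau_0))}{|\tau-\tau_0|}\ge\beta. \tag{4.7}$$
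Indeed, repeated bisection gives nested intervals with difference quotients at least $\beta$. Splitting each interval at their common point $\tau_0$ leaves a part with the same property.

*Ordinary shapes.* Let $s$ be as in section 4.2, and take $\sigma=1/K$. Lemmas 4.1, 4.3, and 4.4 provide $A_0$, $D$, and $D'$ with $f_\sigma(D)=-f_\sigma(D')$. The angle $\ell$ between $D$ and $D'$ is at most $\pi$, and it is at most $\pi/2$ if $q\le n$.

Join $D$ to $D'$ by a great circle arc $D(\tau)$, $0\le\tau\le\ell$. The test matrix $A(\tau)=A_0+\sigma D(\tau)$ moves with speed $\sigma$. Apply (4.7) to $f_\sigma(D(\tau))$, with the spherical distance and $\beta=\pi/\ell$. In the limit, spherical and Euclidean distances agree.

For nonzero vectors $F$ and $F'$ with unit directions $f$ and $f'$,
$$\|F-F'\|^2=(\|F\|-\|F'\|)^2+\|F\|\,\|F'\|\,\|f-f'\|^2.$$
So changes along the arc satisfy $2\|\Delta s\|\ge\|\Delta F_\sigma\|\ge\gamma\|\Delta f_\sigma\|$. Consequently
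$$\chi_s(A(\tau_0))\ge\frac{\pi}{2\ell}\,\gamma K. \tag{4.8}$$
At the ends of the arc $\|\Delta f_\sigma\|=2$, so also
$$\|A(0)-A(\ell)\|\le2/K,\qquad \|s(A(0))-s(A(\ell))\|\ge\gamma. \tag{4.9}$$

*All shapes.* Let $s$ be $(\delta,0)$-stable with $0<\delta\le1/4$, and put $1/\sigma=\min\{K,1/(4\delta)\}$. In one fiber, turn $a$ through a right angle starting from $a=b$. The test matrix travels a distance $\pi\sigma/2$, and the exact residual goes from $0$ to $b$. By (2.5), $s$ is within $\delta/\sigma\le1/4$ of the exact residual at both ends, so it changes by at least $1/2$. By (4.7), somewhere on the path
$$\chi_s\ge\frac1{\pi\sigma}=\frac1\pi\min\Big\{K,\frac1{4\delta}\Big\}. \tag{4.10}$$

### 4.7. A rule for the exceptional shapes

A *cross product* of $n$ vectors in a Euclidean space is a multilinear function $X(v_1,\dots,v_n)$, with values in that space, that is orthogonal to each argument and satisfies $\|X\|^2=\det[v_i^tv_j]$. It vanishes on dependent arguments, so it is alternating. Cross products exist for $n$ vectors in dimension $n+1$, for 2 vectors in dimension 7, and for 3 vectors in dimension 8 (Brown and Gray, 1967). The first is given by cofactors and the other two by octonions.

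For an exceptional shape there is thus a cross product $X$ of $n$ vectors in $b^\perp$. For $A$ of full rank, apply $X$ to the columns of $(I-bb^t)A$ and define
$$\hat r(A)=\frac{X\big((I-bb^t)A\big)}{\sqrt{\det A^tA}}.$$
This vector is orthogonal to $b$ and to $\operatorname{col}(A)$, hence to $r$. The two Schur complements in the Gram matrix of $[A,\,b]$ give
$$\det\big(A^t(I-bb^t)A\big)=\det(A^tA)\,\|r\|^2,$$
so $\|\hat r\|=\|r\|$. Also $\hat r(AR)=\hat r(A)$ for every $n\times n$ matrix $R$ with $\det R>0$.

For $0<\delta<1$, the rule is
$$s(A)=\cos^2\psi\;r+\cos\psi\sin\psi\;\hat r,\qquad \psi=\frac\pi2\max\Big\{0,\ 1-\frac1{\delta\,\kappa(A)}\Big\}, \tag{4.11}$$
with $s(A)=0$ when $A$ is rank deficient.

*Stability.* If $\kappa(A)\le1/\delta$, then $s=r$. Otherwise $\sigma_{\min}<\delta\|A\|$, and it suffices to check (3.1). This is clear for $s=0$. For $A$ of full rank, $A^ts=0$ and $s^ts=\cos^2\psi\,\|r\|^2=s^tb$. So the rule is $(\delta,0)$-stable.

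*Conditioning.* The rule is unchanged by positive scaling of $A$, so take $\|A\|=1$. First let $A$ have full rank, and write $\epsilon=\|\Delta A\|$. Up to terms $o(\epsilon)$,
$$|\Delta\psi|\le\frac{\pi\epsilon}{\delta},\qquad \|\Delta r\|\le\frac{\epsilon}{\sigma_{\min}},\qquad \|\Delta\hat r\|\le\frac{3\epsilon}{\sigma_{\min}}. \tag{4.12}$$
The first bound holds because $1/\kappa=\sigma_{\min}/\|A\|$ changes by at most $2\epsilon$ to first order. The second follows from (2.4).

For the third, factor $A=QR$ with $Q^tQ=I$ and $\det R>0$. Then
$$(A+\Delta A)(R+Q^t\Delta A)^{-1}=Q+Y+O(\epsilon^2),\qquad Y=(I-QQ^t)\,\Delta A\,R^{-1}.$$
Since $Q^tY=0$, this matrix has Gram determinant $1+O(\epsilon^2)$. So to first order, $\Delta\hat r$ is the part of $X\big((I-bb^t)(Q+Y)\big)$ that is linear in $Y$.

Multiplying both $Q$ and $Y$ on the right by a rotation does not alter that expression, so the columns of $Y$ may be assumed orthogonal. At most $\operatorname{rank}Y\le\min\{n,k\}\le3$ of them are nonzero, and each has norm at most $\epsilon/\sigma_{\min}$. Multilinearity and Hadamard's inequality now give the third bound.

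To first order, the change in (4.11) is
$$\Delta s=(-\sin2\psi\;r+\cos2\psi\;\hat r)\,\Delta\psi+\cos\psi\,(\cos\psi\,\Delta r+\sin\psi\,\Delta\hat r).$$
The vector multiplying $\Delta\psi$ has norm $\|r\|\le1$. Further, $\cos\psi+3\sin\psi\le\sqrt{10}$, and
$$\cos\psi\le\frac\pi2-\psi\le\frac{\pi}{2\delta\,\kappa(A)}=\frac{\pi\sigma_{\min}}{2\delta}. \tag{4.13}$$
The factor $\sigma_{\min}$ in (4.13) cancels the divisors in (4.12), leaving
$$\chi_s(A)\le\frac\pi\delta\Big(1+\frac{\sqrt{10}}2\Big)<\frac9\delta.$$

Finally let $A$ be rank deficient. Then $s(A)=0$, and the smallest singular value of $A+\Delta A$ is at most $\epsilon$. Since $\|s\|\le\cos\psi$ at matrices of full rank, the bound on $\cos\psi$ at $A+\Delta A$ gives $\chi_s(A)\le\pi/(2\delta)$.

### 4.8. Summary of condition numbers

**Theorem 4.5 (Condition numbers of backward stable residuals).** *Consider real $m\times n$ matrices with $m>n\ge2$, a fixed $b\ne0$, and the condition number (2.3). Let $K\ge1$.*

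*(a) Suppose the shape is ordinary and $\delta,\eta\ge0$ satisfy $\delta+\eta<1/2$. Put $\gamma=\sqrt{1-4\delta^2}-2\eta$. If a $(\delta,\eta)$-stable rule $s$ is continuous on the matrices with $\kappa\le K$, then there is a matrix $A$ with $\Gamma(A)=\kappa(A)=K$ and*
$$\chi_s(A)\ \ge\ \begin{cases}\gamma\,\Gamma(A)&\text{if } q\le n,\\[2pt] \tfrac12\,\gamma\,\Gamma(A)&\text{if } q>n,\end{cases}$$
*where $q$ is the largest power of 2 dividing $m-n-2$. No $(\delta,\eta)$-stable rule is continuous on all nonzero matrices.*

*(b) Suppose the shape is exceptional and $0<\delta<1$. Then the rule (4.11) is $(\delta,0)$-stable, it is exact when $\kappa(A)\le1/\delta$, and it has $\chi_s(A)\le9/\delta$ for every $A\ne0$.*

*(c) For any shape and $0<\delta\le1/4$, every $(\delta,0)$-stable rule has $\chi_s(A)\ge\frac1\pi\min\{K,1/(4\delta)\}$ at some $A$ with $\kappa(A)\le K$.*

*Proof.* The bound in (a) follows from (4.2) and (4.8). A rule continuous on all nonzero matrices would be uniformly continuous on those of norm 1, which contradicts (4.9) as $K\to\infty$. Section 4.7 proves (b), and (c) is (4.10). ∎

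The table in section 3.2 follows, because a discontinuity has infinite condition number and the exact residual is itself a rule with $\chi_r\le\kappa$.

## 5. Comparison with published bounds and methods

### 5.1. The estimates of Stewart and Grcar

In the present scaling, Stewart's (1977) estimate for the condition number is $\kappa(A)$ and Grcar's is $\Gamma(A)$. They coincide on the test matrices.

A lower bound for the exact residual transfers to a stable rule only while the rule is forced to be accurate, which by (2.5) is for $\kappa$ up to about $1/\delta$. That reasoning yields part (c) of the theorem. Part (b) shows that no argument valid for all shapes can improve on (c) by more than a constant.

Part (a) holds however large $\kappa$ is. It compares $\chi_s$ with Grcar's estimate at one and the same matrix, so the ratio does not depend on the choice of scale factors.

### 5.2. Truncation and Tikhonov regularization

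Discarding the singular values below $\delta\|A\|$ gives a $(\delta,0)$-stable rule. It has jumps where a singular value crosses the threshold.

Tikhonov regularization removes the jumps. For $\|A\|=1$ it computes
$$x_\delta=(A^tA+\delta^2I)^{-1}A^tb,\qquad r_\delta=b-Ax_\delta\ne0.$$
The *solution* $x_\delta$ is backward stable for every shape. If $x_\delta=0$, it is exact. Otherwise it is a least squares solution for $A+E$ with either of two standard perturbations (see Higham, 2002, chs. 7 and 20),
$$E=\frac{r_\delta x_\delta^t}{\|x_\delta\|^2}\qquad\text{or}\qquad E=-\frac{r_\delta r_\delta^tA}{\|r_\delta\|^2}.$$
Because $A^tr_\delta=\delta^2x_\delta$, the product of their norms is $\delta^2$, so one of them has norm at most $\delta$.

The *residual* $r_\delta$ is not backward stable. At the test matrix with $a=b$ and $\sigma=\delta$ it equals $b/2$, which by (2.1) is at distance $\|b\|/2$ from every residual. Theorem 4.5 shows that, for ordinary shapes, any continuous method must have $\eta\ge1/2-\delta$. This is nearly the error of ignoring the matrix altogether, since the constant rule $s=b/2$ is $(0,1/2)$-stable.

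Thus the solution, whose condition number can involve $\kappa^2$, always has a continuous backward stable substitute. The residual, whose condition number involves only $\kappa$, usually has none.

## 6. Discussion

### 6.1. Significance for floating point programs

A program accepts only finitely many matrices, so continuity does not apply to it directly. The lower bound has a discrete form that does.

**Corollary 6.1.** *Let the shape be ordinary, and let $\delta+\eta+2h<1/2$. Let $\mathcal F$ be a finite set of nonzero matrices such that every matrix of norm 1 is at distance less than $h$ from some member. If $s$ satisfies (2.2) on $\mathcal F$, then there are $A,A'\in\mathcal F$ with*
$$\|A-A'\|<2h,\qquad\|s(A)-s(A')\|\ge\big(\tfrac12-\delta-\eta-2h\big)\|b\|.$$

*Proof.* Let $\nu\|b\|$ be the largest value of $\|s(A)-s(A')\|$ over members at distance less than $2h$. For $\|A\|=1$, let $\bar s(A)$ be the average of the values $s(A')$, $A'\in\mathcal F$, with weights $\max\{0,\,h-\|A-A'\|\}$. Extend $\bar s$ by $\bar s(A)=\bar s(A/\|A\|)$. This rule is continuous.

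For $\|A\|=1$, choose a member $A'$ of positive weight, with its perturbation $E$ from (2.2). Then $\bar s(A)$ is within $(\nu+\eta)\|b\|$ of $r(A'+E)$, and
$$\|A'+E-A\|\le h+\delta(1+h)\le\delta+2h.$$
So $\bar s$ is $(\delta+2h,\,\eta+\nu)$-stable. Theorem 4.5(a) forces $\delta+2h+\eta+\nu\ge1/2$. ∎

For floating point matrices, $h$ is the unit roundoff times a factor depending on the dimensions. For ordinary shapes, every backward stable program therefore has two inputs that differ at the level of roundoff and whose outputs differ by almost $\|b\|/2$. This remains true when the program regularizes with a tolerance, such as $\delta=10^{-2}$, far above the roundoff.

### 6.2. Orthogonal projections

The projection of $b$ onto $\operatorname{col}(A)$ is $b-r$. Replacing $s$ by $b-s$ therefore carries Theorem 4.5 and Corollary 6.1 over to backward stable rules for the projection, with changes again measured against $\|b\|$.

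### 6.3. Questions that remain

The order of $\Lambda(K,\delta)$ has been determined for every shape, but a factor of about 2 separates the limits for ordinary shapes with $q>n$. The smallest such shape is $(12,2)$. The lower bounds are for the worst matrix, and they do not say how often large condition numbers occur. The rule (4.11) is constructed for one right side at a time, and its conditioning with respect to $b$ has not been considered. Complex matrices would need a separate analysis.
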